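# THE LOCAL RATE OF THE PERRY DESCENT CONJUGATE GRADIENT METHOD WITH RESTRICTED SPECTRUM UNDER ACCURATE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RSPDCGs method of Liu and Xu restricts the spectrum of its iteration matrix by means of a threshold $\eta$, introduced to secure global convergence. We determine how this threshold affects speed. Suppose that the iterates converge to a minimizer of a $C^2$ function, where the Hessian has spectrum in $[\mu,L]$ and $\kappa=L/\mu$ is large. Assume the scaling $L\min\{\eta,L\}\le 1$ and an exact or sufficiently accurate line search. Then the asymptotic number of iterations per digit, in the worst case over all dimensions, is
$$\min\Big\{\kappa,\ \frac{L}{\eta}+\frac{\sqrt{L\eta}}{\mu}\Big\}$$
up to absolute constants. For $L\le 1$, a suitable restriction therefore lowers the worst case from order $\kappa$ to order $\kappa^{2/3}$, and no threshold does better.

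*Key words and phrases.* conjugate gradient method, restricted spectrum, local convergence, worst-case rate, periodic orbit.

## 1. Introduction and Main Result

Consider the minimization of a smooth function $f$ on $R^n$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Following Perry ([14], 1978), the HS method ([9], Hestenes et al., 1952) and its relatives can be put in the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-P_{k+1}g_{k+1}.\tag{1}$$
The RSPDCGs algorithm ([12], Liu et al., 2011) takes
$$P_{k+1}=I-\frac{s_ky_k^{\mathrm T}}{\eta_k^s}+\frac{c\|y_k\|^2s_ks_k^{\mathrm T}}{(\eta_k^s)^2},\qquad
\eta_k^s=\begin{cases}y_k^{\mathrm T}s_k,&\text{if }\|g_k\|^2\ge\eta\alpha_k\|d_k\|^2,\\ \|s_k\|^2,&\text{otherwise,}\end{cases}\tag{2}$$
with $c>1/4$. The value $\eta=0$ gives the unrestricted PHZCG algorithm, whose directions are those of Hager and Zhang ([8], 2005). Whenever (2) is defined, Remark 2.2 of [12] gives
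$$g_k^{\mathrm T}d_k\le-\Big(1-\frac1{4c}\Big)\|g_k\|^2.\tag{3}$$

Liu and Xu showed that, for Lipschitz gradients and Wolfe steps, any $\eta>0$ bounds the spectrum of $P_{k+1}^{\mathrm T}P_{k+1}$. They deduced global convergence, and observed that the restriction also helped in their experiments. This is surprising, since each restricted step destroys conjugacy. We ask whether restricting the spectrum makes the method faster or slower, and which $\eta$ is best.

Earlier results do not answer this question. With a first direction other than $-g_1$, conjugate gradients may converge only linearly on a quadratic ([3], Crowder et al., 1972; [15], Powell, 1976). Their plane-search form fails to be accelerated even on smooth functions that are quadratic near the minimizer ([11], Kuruzov et al., 2026). Restarting every $n$ steps gives $n$-step quadratic convergence ([2], Cohen, 1972), which says little when $n$ is large. Complexity bounds are known for the PRP method ([5], Das Gupta et al., 2023) and for methods restarted by tests on the direction ([1], Chan-Renous-Legoubin et al., 2022). Like the spectral method of [12], they compare $d_k$ with $-g_k$ and do not improve on steepest descent. Methods of a different design reach order $\sqrt\kappa$ ([10], Karimi et al., 2021; [11]). Our subject is the algorithm (1)–(2), unchanged.

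Let $0<\mu\le L$ and $\kappa=L/\mu$. We use two assumptions.

**H1:** $f$ is $C^2$ near a point $x^*$, with $\nabla f(x^*)=0$ and $\mu I\preceq\nabla^2f(x^*)\preceq LI$.

**H2:** $L\min\{\eta,L\}\le1$.

A scaling assumption appears because (2) is not invariant under multiplication of $f$ by a constant. H2 holds for every $\eta$ if $L\le1$. For the value $\eta=0.001$ recommended in [12], it holds if $L\le1000$. Define
$$\bar\eta=\min\{L,\max\{\mu,\eta\}\},\qquad \Lambda=\frac L{\bar\eta}\in[1,\kappa],\qquad T=\Lambda+\frac{\kappa}{\sqrt\Lambda}.$$
The number $T$ is within a factor 2 of the expression in the abstract. For a nonterminating run converging to $x^*$, put
$$\mathcal R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$

**Theorem 1.1.** *Let $c>1/4$ and $\eta\ge0$, and assume H2.*

(a) *There is $\delta>0$, depending only on $\mu,L,\eta,c$, with the following property. If H1 holds, and a nonterminating run of RSPDCGs converges to $x^*$ with*
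$$|g_{k+1}^{\mathrm T}d_k|\le\delta\,|g_k^{\mathrm T}d_k|\tag{4}$$
*for all large $k$, then $\mathcal R\le2^{-1/(160T)}$.*

(b) *If $T>3200$, there are a dimension $n$, a function $f\in C^\infty(R^n)$ with $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and a starting point for which RSPDCGs with exact line searches has $\mathcal R\ge1-3200/T$.*

Note that $T\ge\kappa$ for $\eta=0$, that $T\ge\kappa^{2/3}$ always, and that $T=2\kappa^{2/3}$ for $\Lambda=\kappa^{2/3}$. This gives the following consequence.

**Corollary 1.2.** *Let $L\le1$ and $\kappa\ge2\cdot10^5$, and consider the runs covered by Theorem 1.1(a). The worst-case asymptotic number of iterations per digit is of order $\kappa$ for PHZCG, and of order $\kappa^{2/3}$ for RSPDCGs with $\eta=(L\mu^2)^{1/3}$. No choice of $\eta$ and $c$ gives a smaller order.*

Section 2 collects the estimates for quadratic functions. Part (a) is proved in Section 3 and part (b) in Section 4. Section 5 discusses the scope of the result.

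## 2. Spectral Analysis and an Invariant

With exact line searches, $g_{k+1}^{\mathrm T}s_k=0$ and $g_k^{\mathrm T}d_k=-\|g_k\|^2$. Hence $c$ drops out of (1), and the test in (2) becomes $r_k\ge\eta$, where
$$r_k=s_k^{\mathrm T}y_k/\|s_k\|^2.$$
Let $\beta_k^{HS}=y_k^{\mathrm T}g_{k+1}/d_k^{\mathrm T}y_k$, the coefficient that makes $-g_{k+1}+\beta_k^{HS}d_k$ orthogonal to $y_k$.

Let $A$ be symmetric positive definite. An *orbit* of $A$ is a finite or infinite sequence $(x_k,d_k)$ with $g_k=Ax_k\ne0$ and
$$x_{k+1}=x_k+\alpha_kd_k,\quad d_{k+1}=-g_{k+1}+\beta_kd_k,\quad g_{k+1}^{\mathrm T}d_k=0,\quad g_k^{\mathrm T}d_k=-\|g_k\|^2.$$
It need not begin with a steepest descent step. The orbit is *admissible* if each step is assigned one of two types:

- *free*, with $r_k\ge\eta$ and $\beta_k=\beta_k^{HS}$;
- *restricted*, with $r_k\le\eta$ and $\beta_k=r_k\beta_k^{HS}$.

This is the rule (2), except that either type is allowed when $r_k=\eta$. Put
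$$F_k=x_k^{\mathrm T}Ax_k,\quad \Delta_k=F_k-F_{k+1},\quad G_k=\|g_k\|^2,\quad S_k=\frac{\|d_k\|^2}{G_k^2},\quad m_k=g_{k+1}^{\mathrm T}g_k.$$
Direct substitution shows that every orbit satisfies
$$\Delta_k=\alpha_kG_k=s_k^{\mathrm T}y_k,\qquad r_k=\frac1{\Delta_kS_k},\qquad \|d_{k+1}\|^2=G_{k+1}+\beta_k^2\|d_k\|^2,\tag{5}$$
$$m_k=\alpha_k\beta_{k-1}d_k^{\mathrm T}Ad_{k-1},\qquad \alpha_kd_{k+1}^{\mathrm T}Ad_k=\beta_kG_k-G_{k+1}+m_k.\tag{6}$$

In the next two propositions, H2 holds, $\mu I\preceq A\preceq LI$, and the orbit is admissible. We use the quantity
$$\omega_k=\frac{\|y_k\|^2\|s_k\|^2}{(s_k^{\mathrm T}y_k)^2}=\|y_k\|^2S_k$$
from the spectral analysis in [12].

**Proposition 2.1.** *If step $k$ is free, then $G_{k+1}S_{k+1}\le\omega_k\le\Lambda$. If it is restricted, then $G_{k+1}S_{k+1}\le2$ and $r_k\le L/\Lambda$.*

*Proof.* Only the component of $y_k$ orthogonal to $s_k$ contributes to $y_k^{\mathrm T}g_{k+1}$. Therefore $\|\beta_k^{HS}d_k\|^2\le(\omega_k-1)G_{k+1}$. Also $\|y_k\|^2\le Ls_k^{\mathrm T}y_k$, so $\omega_k\le L/r_k$.

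A free step has $r_k\ge\max\{\mu,\eta\}\ge\bar\eta$, and the first claim follows from (5). A restricted step has $r_k\le\min\{\eta,L\}\le\bar\eta$, and H2 gives $\|\beta_kd_k\|^2\le Lr_kG_{k+1}\le G_{k+1}$. □

Call step $k$ *regular* if steps $k-1$ and $k$ are both free. Some of the classical identities of [9] survive along regular steps, although global orthogonality does not.

**Proposition 2.2.** *If step $k$ is regular, then*
$$S_{k+1}=S_k+1/G_{k+1},\qquad G_{k+1}\le L\Delta_k.\tag{7}$$
*If steps $i,\dots,j-1$ are regular, then*
$$\sqrt{\mu F_jS_j}\le\sqrt{\mu F_iS_i}+1.\tag{8}$$

*Proof.* At a regular step, (6) gives $m_k=0$ and $\beta_k=G_{k+1}/G_k$. Then (7) follows from (5) and $G_{k+1}\le\|y_k\|^2\le L\Delta_k$. Moreover,
$$\frac{d_{k+1}^{\mathrm T}x_{k+1}}{G_{k+1}}=-\frac{F_{k+1}}{G_{k+1}}+\frac{d_k^{\mathrm T}x_k}{G_k}+\Delta_kS_k.$$
Adding $F_{k+1}S_{k+1}=F_{k+1}S_k+F_{k+1}/G_{k+1}$, we see that
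$$W_k=F_kS_k+d_k^{\mathrm T}x_k/G_k$$
is unchanged by a regular step.

Let $X_k=\mu F_kS_k$. Since $\mu\|x_k\|^2\le F_k$, we have $|\mu W_k-X_k|\le\sqrt{X_k}$. Thus $W_i=W_j$ implies $X_j-X_i\le\sqrt{X_j}+\sqrt{X_i}$, which is (8). □

## 3. Local Convergence

### 3.1. The rate for quadratic functions.

We count the steps taken before $F_k$ is halved. Such counts go back to the analysis of conjugate gradients in ([13], Nemirovski et al., 1983).

**Theorem 3.1.** *Assume H2 and $\mu I\preceq A\preceq LI$. If an admissible orbit $(x_k,d_k)_{0\le k\le M}$ has $F_M\ge F_0/2$, then*
$$M\le\Lambda+80\kappa/\sqrt\Lambda.$$

*Proof.* Scale all vectors so that $\mu F_M=1$. Then
$$1\le\mu F_k\le2,\qquad G_k\ge\mu F_k\ge1,\qquad \sum_{k<M}L\Delta_k\le\kappa.\tag{9}$$
Along consecutive regular steps, (8) gives
$$\sqrt{S_j}\le\sqrt{2S_i}+1.\tag{10}$$

First we count the restricted steps. If step $l$ is restricted, then $S_{l+1}\le2/G_{l+1}\le2$. If step $l+1$ is then free, Proposition 2.1 gives
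$$S_{l+2}\le\frac{\|y_{l+1}\|^2S_{l+1}}{G_{l+2}}\le2\big(G_{l+1}^{-1/2}+G_{l+2}^{-1/2}\big)^2\le8.$$
The subsequent steps are regular until the next restricted step. By (10),
$$S_k\le25\quad\text{whenever some step }l<k\text{ is restricted.}\tag{11}$$
So every restricted step except the first has $L\Delta_k=L/(r_kS_k)\ge\Lambda/25$. By (9), the number $q$ of restricted steps satisfies
$$q+1\le2+25\kappa/\Lambda\le27\kappa/\Lambda.$$
At most $2q+1$ steps are not regular. The regular steps form at most $q+1$ intervals, on each of which $S_k$ increases.

Next, let $J$ be the set of regular steps with $S_{k+1}\le25$. The Cauchy–Schwarz inequality, (7) and (9) give
$$|J|^2\le\sum_{k\in J}G_{k+1}\sum_{k\in J}\frac1{G_{k+1}}\le\kappa\sum_{k\in J}(S_{k+1}-S_k)\le25\kappa(q+1).$$
Hence $|J|\le26\kappa/\sqrt\Lambda$.

By (11), the remaining regular steps precede every restricted step. If there are any, they form one interval $i\le k<j$ with $S_{i+1}>25$. On this interval, (7) and Proposition 2.1 give
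$$\frac{S_k}{S_{k+1}}=1-\frac1{G_{k+1}S_{k+1}}\le\exp(-1/\Lambda).$$
On the other hand, (10) gives $S_j/S_{i+1}\le(\sqrt2+1/5)^2<\exp(1)$. Therefore $j-i\le\Lambda+1$.

Adding the three counts, we obtain
$$M\le2(q+1)+26\kappa/\sqrt\Lambda+\Lambda\le\Lambda+80\kappa/\sqrt\Lambda.\qquad\square$$

### 3.2. The rate for nonlinear functions.

We now compare a fixed number of nonlinear steps with a quadratic model, as is done for other methods in ([4], Dai et al., 2006). The rule (2) is discontinuous, which is why both types of step were allowed at $r_k=\eta$.

**Lemma 3.2.** *Assume H2 and let $M=\lfloor\Lambda+80\kappa/\sqrt\Lambda\rfloor+2$. There is $\delta=\delta(\mu,L,\eta,c)>0$ with the following property. Let $x_{-1},\dots,x_M$ be consecutive iterates of RSPDCGs, renumbered, with nonzero gradients. Let $\mu I\preceq A\preceq LI$. Suppose that all these points and the steps between them satisfy (4) and*
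$$\|g_k-Ax_k\|\le\delta\|x_k\|,\qquad\|y_k-As_k\|\le\delta\|s_k\|.\tag{12}$$
*Then $x_M^{\mathrm T}Ax_M\le\frac12x_0^{\mathrm T}Ax_0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. All relations are homogeneous in $(x_k,g_k,d_k)$, so we may assume $x_0^{\mathrm T}Ax_0=1$.

For $\delta\le\frac12\min\{1,\mu\}$, (12) gives $\mu/2\le r_k\le2L$ and $\|y_k\|\le2L\|s_k\|$. Thus the matrices $P_0,\dots,P_M$ are uniformly bounded. By (3), the ratios $\|d_k\|/\|g_k\|$ and $|g_k^{\mathrm T}d_k|/\|g_k\|^2$, for $0\le k\le M$, lie in a fixed compact subset of $(0,\infty)$. By (4), the same holds for $\alpha_k=d_k^{\mathrm T}y_k/(r_k\|d_k\|^2)$, $0\le k<M$. Since $\|g_k\|\le2L\|x_k\|$, the vectors $x_k,g_k,d_k$, $0\le k\le M$, are uniformly bounded.

These vectors span a space of dimension at most $3M+3$. Discard the index $-1$ and replace $A$ by its orthogonal compression to that space. This preserves the spectral bounds and (12). Pass to a subsequence on which the dimension and the branches chosen in (2) are fixed, and on which $A$, the vectors and the step lengths converge.

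In the limit, $g_k=Ax_k$ and $g_{k+1}^{\mathrm T}d_k=0$. So $F_k$ is nonincreasing, with $F_0=1$ and $F_M\ge1/2$. In particular no $g_k$ or $s_k$ vanishes, and we may pass to the limit in the chosen branches of (2). Thus $(x_k,d_k)_{1\le k\le M}$ is an admissible orbit with $M-1$ steps and $F_M\ge F_1/2$. This contradicts Theorem 3.1. □

*Proof of Theorem 1.1(a).* Take $x^*=0$ and $A=\nabla^2f(0)$. By H1, (12) holds for all large $k$. Hence $x_k^{\mathrm T}Ax_k$ is eventually at least halved in every $M$ steps. Since $M\le80T$, we get $\mathcal R\le2^{-1/(160T)}$. □

**Remark 3.3.** *Along a run converging to $x^*$, one secant step eventually gives the accuracy (4). Indeed, let $t_k>0$ with $t_kd_k\to0$, and take*
$$\alpha_k=\frac{-t_kg_k^{\mathrm T}d_k}{d_k^{\mathrm T}\big(\nabla f(x_k+t_kd_k)-g_k\big)}.$$
*Then H1 gives $d_k^{\mathrm T}y_k=-(1+o(1))g_k^{\mathrm T}d_k$.*

## 4. Worst-Case Examples

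We construct three slow orbits, on which the restriction acts never, periodically and always. We use the following scaling. Replacing $(A,x_k,\alpha_k)$ by $(tA,x_k/t,\alpha_k/t)$ multiplies $r_k$ by $t$ and leaves $g_k,d_k,\beta_k,\beta_k^{HS}$ unchanged.

An orbit must also be reached from the prescribed start $d_1=-g_1$. As in [11, Section 4.5], this is arranged by changing the function far from its minimizer. Here the entering steps must in addition pass the test in (2).

**Lemma 4.1.** *Let $4\mu I\preceq A\preceq\frac L4I$. Let $(x_k,d_k)_{k\ge2}$ be an admissible orbit with $r_2>2\eta$ and $r_k\ne\eta$ for all $k$. Then there are $f\in C^\infty$, with minimizer $0$ and $\mu I\preceq\nabla^2f\preceq LI$, and a run $(\tilde x_k)_{k\ge1}$ of RSPDCGs on $f$ with exact line searches, such that $\tilde x_k=x_k$ for $k\ge3$.*

*Proof.* Let $e=d_2/\|d_2\|$, $r=r_2$ and $\ell=L/2$. For a large number $a$, put
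$$\tilde x_2=x_3-ae,\qquad h=Ae-\frac{g_3}a,\qquad B=\ell I-\frac{(\ell e-h)(\ell e-h)^{\mathrm T}}{\ell-r}.$$
Since $e^{\mathrm T}h=r$, we have $Be=h$. The eigenvalues of $B$ are $\ell$ and $(\ell r-\|h\|^2)/(\ell-r)$. As $a\to\infty$, we have $\|h\|^2\to\|Ae\|^2\le\ell r/2$. So $\frac r2I\preceq B\preceq\ell I$ for large $a$. Also, $h$ is parallel to $e$ for at most one $a$, because $0\ne g_3\perp e$.

Let $Q(x)=\frac12x^{\mathrm T}Ax$ and $\tilde Q(x)=\frac12(x-x_3)^{\mathrm T}B(x-x_3)$. Fix a smooth $\chi_0:R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$f=Q+\chi\,(\tilde Q-Q),\qquad\chi(x)=\chi_0(t^{-1}\ln\|x\|),\quad\chi(0)=0.$$
Take $t\ge1$ so large that the ball $\|x\|<\exp t$ contains the set $\{Q\le Q(x_3)\}$. We have $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(1/t)$. Hence
$$\nabla^2f=(1-\chi)A+\chi B+O(L/t)$$
uniformly in $x$ and large $a$. Fix $t$ large enough that $\mu I\preceq\nabla^2f\preceq LI$.

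The plane $V=\operatorname{span}\{e,h\}$ is invariant under $B$. Let $w\in V$ be a unit vector orthogonal to $h$. Then $h^{\mathrm T}Bw\ne0$, since otherwise $h$ would be an eigenvector of $B$ and thus parallel to $e$. Set
$$\tilde x_1=\tilde x_2+\tau w,\qquad\tau=a\|h\|^2/(h^{\mathrm T}Bw).$$
Then $\nabla\tilde Q(\tilde x_2)=-ah=A\tilde x_2$. The vector $\nabla\tilde Q(\tilde x_1)$ lies in $V$ and is orthogonal to $h$, so it equals $\tau(w^{\mathrm T}Bw)w$. Since $\tilde Q(\tilde x_1)\ge\tilde Q(\tilde x_2)=a^2r/2$, we have $f=\tilde Q$ near both points for large $a$.

The exact steepest descent step from $\tilde x_1$ therefore ends at $\tilde x_2$. It is free, because $w^{\mathrm T}Bw\ge r/2>\eta$. The next direction is a descent direction in $V$ orthogonal to $Bw$. As $e^{\mathrm T}Bw=h^{\mathrm T}w=0$, it is a positive multiple of $e$.

The second exact step ends at $x_3$, because $\nabla f(x_3)=g_3\perp e$. It has $\tilde s_2=ae$ and $\tilde y_2=aAe$, so it is free and produces the direction $d_3$. From then on the run follows the orbit. □

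### 4.1. An orbit that is never restricted.

The first example belongs to the family of slow orbits with two eigenvalues found in [3] and [11, Section 4.5]. The slowness of the unrestricted method is essentially known from [11]. We give an explicit version for completeness.

**Proposition 4.2.** *If $\Lambda>64$, there is a run of the kind described in Theorem 1.1(b) with $\mathcal R=1-64/\Lambda$.*

*Proof.* Let $\rho=1-64/\Lambda$ and $\cos\xi=(1+\rho)/2$. Let $Z$ act on $R^3$ by rotating the first two coordinates through $\xi$ and changing the sign of the third. Put
$$A=(I-\rho Z)(I-\rho Z^{\mathrm T})=\operatorname{diag}\big(1-\rho,\,1-\rho,\,(1+\rho)^2\big),$$
$$g_k=(\rho Z)^k\big(1,0,\sqrt{\cos\xi}\big)^{\mathrm T},\qquad d_k=-(I-\rho Z^{\mathrm T})^{-1}g_k.$$
Then $g_{k+1}=g_k+Ad_k$, $d_{k+1}=-g_{k+1}+\rho^2d_k$ and $g_{k+1}^{\mathrm T}g_k=0$. Furthermore,
$$g_{k+1}^{\mathrm T}d_k=\rho^{2k+1}\Big(\frac{\rho-\cos\xi}{1-\rho}+\frac{\cos\xi}{1+\rho}\Big)=0.$$
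So this is an orbit with $\beta_k=\beta_k^{HS}=\rho^2$.

After scaling by $L/16$, the spectrum lies in $[4\bar\eta,L/4]$. Since $\Lambda>1$, we have $\bar\eta=\max\{\mu,\eta\}$. Thus all steps are free and Lemma 4.1 applies. □

### 4.2. An orbit that is restricted periodically.

The term $\kappa/\sqrt\Lambda$ requires an orbit on which one step in about $\sqrt\Lambda$ is restricted. For exact restarts, periodic behavior of this kind goes back to Forsythe ([6], 1968). A restricted step, however, retains part of the old direction, and the later gradients are not mutually orthogonal. We therefore prescribe the coefficients first and then find an inner product in which they are correct.

**Lemma 4.3.** *Let $N\ge8$ be an integer, $\frac12\le\rho<1$ and $0<b\le\frac1{8N}$. Put*
$$(\alpha_k,\beta_k)=\begin{cases}(N,b),&k\equiv-1\pmod N,\\(1,1),&\text{otherwise.}\end{cases}$$
*There is a diagonal matrix $A$ of order $2N$, with spectrum in $[\frac{1-\rho}{4N^2},4]$, that has an orbit indexed by all integers with these coefficients and with $\|x_{k+N}\|=\rho\|x_k\|$. The sequences $r_k$ and $\beta_k^{HS}$ have period $N$, and*
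$$\tfrac14\le\beta_{-1}^{HS}\le2,\qquad\frac1{2N^2}\le r_{-1}\le\frac1{N^2},$$
$$\beta_k^{HS}=1,\qquad r_k\ge Nr_{-1}\qquad(k\not\equiv-1).$$

*Proof.* **Step 1: the eigenvalues.** Consider the scalar recurrence
$$u_{k+1}=u_k+\alpha_k\lambda v_k,\qquad v_{k+1}=-u_{k+1}+\beta_kv_k.\tag{13}$$
Substitution shows that
$$u_k^2+\lambda v_k(u_k+v_k)\quad\text{is constant for }0\le k\le N-1.\tag{14}$$
The map $(u_0,bv_{-1})\mapsto(u_N,v_{N-1})$ is a product of the matrices
$$\begin{pmatrix}1-\alpha_k\lambda&\alpha_k\lambda\\-1&1\end{pmatrix},\qquad0\le k<N.$$
So its matrix $(a_{ij}(\lambda))$ has determinant 1 and polynomial entries of degree at most $N$. The period map $(u_0,v_{-1})\mapsto(u_N,v_{N-1})$ has determinant $b$ and trace $D=a_{11}+ba_{22}$.

For $\lambda=4\sin^2(\xi/2)$, solving (13) gives $a_{22}=\cos((N-\frac12)\xi)/\cos(\xi/2)$. Hence
$$|a_{22}|\le2N-1\quad\text{on }[0,4].\tag{15}$$
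At $\lambda=4$, the solution with $(u_0,v_{-1})=(1,0)$ is $u_k=(-1)^k(2k+1)$, $v_k=(-1)^{k+1}(k+1)$ for $0\le k<N$. Thus $(-1)^Na_{11}(4)=4N^2-2N+1$, and $(-1)^ND(4)>2$.

The zeros of $a_{12}$ are the values of $\lambda$ that admit a nonzero solution with $u_0=u_N=0$. Equivalently, they are the eigenvalues of
$$Kv=\lambda\operatorname{diag}(\alpha_0,\dots,\alpha_{N-1})v,$$
where $K$ is the Laplacian of the path on $N$ vertices. We use the oscillation theorem for symmetric tridiagonal matrices with negative off-diagonal entries ([7], Gantmacher et al., 2002). It states that the eigenvalues are simple, and that the end components of the $j$-th eigenvector, counted upward from $j=0$, have a product of sign $(-1)^j$. As $0\preceq K\prec4I$ and $\alpha_k\ge1$, the zeros of $a_{12}$ satisfy
$$0=\nu_0<\dots<\nu_{N-1}<\nu_N:=4,\qquad(-1)^ja_{22}(\nu_j)>0\quad(j<N).$$
Since $a_{12}'(0)=\sum_{k=0}^{N-1}\alpha_k>0$, the sign of $a_{12}$ on $(\nu_j,\nu_{j+1})$ is $(-1)^j$.

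For $0<j<N$, (14) gives $a_{22}(\nu_j)^2\big(1+N(N-1)\nu_j\big)=1$. Also $a_{22}(0)=1$. At all these zeros we therefore have $|a_{22}|\le1$ and $a_{11}=1/a_{22}$. It follows that
$$(-1)^jD(\nu_j)\ge1+b>\rho+b/\rho\qquad(0\le j\le N).$$
Each of the equations $D=\pm(\rho+b/\rho)$ thus has exactly one simple root in each interval $(\nu_j,\nu_{j+1})$. Call these roots $\lambda_1<\dots<\lambda_{2N}$, and let $A=\operatorname{diag}(\lambda_i)$. At every $\lambda_i$,
$$a_{12}D'<0.\tag{16}$$

The polynomial $D$ has $N$ positive zeros, so it is convex between $0$ and its first zero. This interval contains $\lambda_1$. From (13), $D(0)=1+b$ and
$$-D'(0)=N^2+\tfrac12(1+b)N(N-1)\le2N^2.$$
Consequently
$$\lambda_1\ge\frac{(1-\rho)(1-b/\rho)}{2N^2}\ge\frac{1-\rho}{4N^2}.$$

**Step 2: a bilinear form.** At $\lambda_i$ the period map has an eigenvalue $z_i=\pm\rho$. Choose a nonzero real solution of (13) that is multiplied by $z_i$ over each period. Use its terms $u_k,v_k$ as the $i$-th coordinates of vectors $g_k,d_k\in R^{2N}$.

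For $w\in R^{2N}$, let $\langle p,p'\rangle=\sum_iw_ip_ip'_i$. The $2N-1$ homogeneous equations
$$\langle g_{k+1},d_k\rangle=0\quad(0\le k\le N-1),\qquad\langle d_{k+1},Ad_k\rangle=0\quad(0\le k\le N-2)$$
have a solution $w\ne0$. They remain valid when $k$ is shifted by a multiple of $N$. We shall prove that all $w_i$ are nonzero and have the same sign.

Define $G_k$ and $m_k$ using this form. The identities (6) and $\langle y_k,d_k\rangle=G_k$ still hold, since their derivation does not use positivity. They give $m_k=0$ for $1\le k\le N-1$, and
$$G_1=\dots=G_{N-1}=:G,\qquad G-G_0=m_0=\frac bN\Big(\frac{bG}{\rho^2}-G_0\Big).\tag{17}$$

**Step 3: a formula for the weights.** Fix $i$. For $\lambda$ near $\lambda_i$, let $z=z(\lambda)$ be the root of $z+b/z=D(\lambda)$ near $z_i$, and put $\zeta=b/z$. From now on, $(u_k,v_k)$ denotes a nonzero solution of (13) with the other multiplier $\zeta$.

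Inverting $(a_{ij})$ gives $(1-\zeta a_{22})u_0=-a_{12}v_{N-1}$, and $|\zeta a_{22}|<1$ by (15). So $v_{N-1}\ne0$, and we may normalize the solution to have
$$v_{N-1}=1,\qquad u_0=\frac{-a_{12}}{1-\zeta a_{22}},\qquad u_0+v_0=z,\qquad u_N=\zeta u_0.\tag{18}$$
Since $D'=(1-b/z^2)z'$ and $b<\rho^2$, (16) and (18) imply
$$u_0z'>0\quad\text{at }\lambda_i.\tag{19}$$

For $\lambda\ne\lambda_i$, define
$$p_k=v_kg_k-u_kd_k,\qquad\Phi_k=\langle p_k,A(A-\lambda I)^{-1}p_k\rangle.$$
The recurrences give
$$p_{k+1}/\beta_k=v_kg_{k+1}-u_{k+1}d_k=p_k+\alpha_kv_k(A-\lambda I)d_k.$$
Therefore, with $\psi_k=v_k(u_k+v_k)G_k$,
$$\begin{aligned}\Phi_{k+1}/\beta_k^2-\Phi_k&=v_k\big\langle y_k,\ v_k(g_k+g_{k+1})-(u_k+u_{k+1})d_k\big\rangle\\&=v_k^2G_{k+1}-v_ku_{k+1}G_k-\psi_k.\end{aligned}$$
For $0\le k\le N-2$, this equals $\psi_{k+1}-\psi_k+v_ku_{k+1}(G_{k+1}-G_k)$. For $k=N-1$, it equals $\rho^2G_0-\zeta u_0G-\psi_{N-1}$. Summing over a period and using $\Phi_N=\zeta^2\rho^2\Phi_0$, we find
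$$\Big(\frac{\rho^2}{z^2}-1\Big)\Phi_0=m_0v_0u_1+(\rho^2-z^2)G_0+zu_0\Big(G_0-\frac{bG}{z^2}\Big).$$
Let $\lambda\to\lambda_i$. Only the pole of $\Phi_0$ contributes on the left. By (17),
$$\frac{2z'}z\,\lambda_i\,(p_0)_i^2\,w_i=-m_0\Big(\frac{Nzu_0}b-v_0u_1\Big).\tag{20}$$
Here $(p_0)_i\ne0$, because it is the Wronskian of two solutions with distinct multipliers.

**Step 4: the signs of the weights.** We work at $\lambda=\lambda_i\in(0,4)$. Put $h=u_{N-1}=\zeta u_0-N\lambda$, where $|\zeta|\le1/32$. By (14) and (18),
$$u_0^2-\lambda zu_0=h^2+\lambda h+\lambda(1-\rho^2).\tag{21}$$
Suppose $|u_0|\le\lambda$. Then $|h|\ge7\lambda$, so the right side is at least $42\lambda^2$, while the left side is at most $2\lambda^2$. Hence $|u_0|>\lambda$, and
$$|u_1|=|(1-\lambda)u_0+\lambda z|\le4|u_0|.$$
Completing the squares in (21) gives
$$(u_0-\lambda z/2)^2=(h+\lambda/2)^2+(1-\rho^2)(\lambda-\lambda^2/4).$$
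So $|u_0|\le|h|+5\le|u_0|/32+4N+5$. This yields $|u_0|\le5N$ and $|v_0|\le6N$. Therefore
$$|v_0u_1|\le24N|u_0|<4N^2|u_0|\le|Nzu_0/b|.$$
The bracket in (20) thus has the sign of $zu_0$, which by (19) is the sign of $z'/z$. Every $w_i$ is consequently a positive multiple of $-m_0$.

As $w\ne0$, we have $m_0\ne0$. Changing the sign of $w$ if necessary, we get $m_0<0$ and $w_i>0$ for all $i$. Multiplying the $i$-th coordinates by $\sqrt{w_i}$ makes the form Euclidean. With $x_k=A^{-1}g_k$, we obtain an orbit with $\beta_k=\beta_k^{HS}$ for $k\not\equiv-1$. Each period multiplies every coordinate by $\pm\rho$.

**Step 5: the curvatures.** By (17), $G<G_0\le G/(1-b/N)$. Hence $\beta_{-1}^{HS}=\rho^2G_0/G\in[\frac14,2]$. By (5),
$$\|d_k\|^2=\|d_0\|^2+kG\quad(0\le k<N),\qquad\|d_0\|^2=G_0+(b/\rho)^2\|d_{N-1}\|^2.$$
It follows that
$$\|d_{N-1}\|^2=\frac{G_0+(N-1)G}{1-b^2/\rho^2}\in[NG,2NG].$$
The stated bounds now follow from $r_k=G_k/(\alpha_k\|d_k\|^2)$. □

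**Proposition 4.4.** *Assume H2, $\sqrt\Lambda\ge132$ and $\kappa\ge512\Lambda$. There is a run of the kind described in Theorem 1.1(b) with $\mathcal R\ge1-2560\sqrt\Lambda/\kappa$.*

*Proof.* Here $\eta=L/\Lambda$. Apply Lemma 4.3 with
$$N=\lfloor\sqrt\Lambda/4\rfloor\ge33,\qquad\rho=1-256\mu/\eta,\qquad b=\eta/8.$$
This is allowed because $\eta N\le\sqrt{L\eta}/4\le1$.

Let $\theta=b/\beta_{-1}^{HS}\in[\eta/16,\eta/2]$, and scale $A$ by $\theta/r_{-1}\in[\theta N^2,2\theta N^2]$. After scaling, the steps $k\equiv-1$ have $r_k=\theta<\eta$ and $\beta_k=r_k\beta_k^{HS}$. They are therefore restricted steps. All other steps have $r_k\ge N\theta>2\eta$ and are free.

The eigenvalues are now at least $\theta(1-\rho)/4\ge4\mu$ and at most $8\theta N^2\le L/4$. So Lemma 4.1 applies. Since $\rho\ge1/2$ and $N\ge\sqrt\Lambda/5$,
$$\mathcal R=\rho^{1/N}\ge1-\frac{2(1-\rho)}N\ge1-\frac{2560\sqrt\Lambda}\kappa.\qquad\square$$

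### 4.3. An orbit that is always restricted.

**Proposition 4.5.** *Assume H2 and $\kappa>12\Lambda$. There is a run of the kind described in Theorem 1.1(b), on a quadratic in two variables, with $\mathcal R\ge1-12\Lambda/\kappa$.*

*Proof.* Here $\bar\eta=\min\{\eta,L\}$, and $\bar\eta\le1$ by H2. Let $\lambda=\bar\eta/2>6\mu$ and $A=\operatorname{diag}(\mu,\lambda)$. Every step is restricted. For $k\ge2$, it follows that
$$d_k=-g_k+(e^{\mathrm T}Ag_k)e,$$
where $e$ is a unit vector orthogonal to $g_k$.

Suppose $g_k=(\cos\varphi,\sin\varphi)^{\mathrm T}$, and put $g'=(\cos\varphi,-\sin\varphi)^{\mathrm T}$. Then
$$d_k^{\mathrm T}g'=-\cos2\varphi-\tfrac12(\lambda-\mu)\sin^22\varphi.$$
This expression is negative at $\pi/4$ and positive at $\pi/3$. Choose a zero $\varphi$ between them. The exact line search then gives $g_{k+1}=\rho g'$ for some $\rho$. The relation $A^{-1}(\rho g'-g_k)\perp g'$ yields
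$$\frac{1-\rho}{1+\rho}=\frac\mu\lambda\tan^2\varphi\le\frac{6\Lambda}\kappa.$$
By homogeneity and reflection symmetry, every later step contracts the gradient by the same factor $\rho\ge1-12\Lambda/\kappa$.

To enter this orbit, start with $g_1=(-\sin\varphi,\cos\varphi)^{\mathrm T}$. This is not an eigenvector of $A$, so $g_2$ is a nonzero multiple of $(\cos\varphi,\sin\varphi)^{\mathrm T}$. □

*Proof of Theorem 1.1(b).* If $\Lambda\ge T/5$, Proposition 4.2 gives $\mathcal R\ge1-320/T$.

Otherwise $\kappa/\sqrt\Lambda>4T/5>4\Lambda$. If $\sqrt\Lambda\ge132$, then $\kappa>512\Lambda$, and Proposition 4.4 gives $\mathcal R\ge1-3200/T$. If $\sqrt\Lambda<132$, then $12\Lambda/\kappa<1980/T<1$, and Proposition 4.5 gives $\mathcal R\ge1-1980/T$. □

## 5. Conclusions and Remarks

Under H1, H2 and accurate line searches, the threshold in RSPDCGs balances two effects. A small $\eta$ lets a poor inherited direction persist indefinitely, at a cost of order $L/\eta$ iterations per digit. A large $\eta$ interrupts useful conjugate steps too often, at a cost of order $\sqrt{L\eta}/\mu$. Both costs occur on smooth strongly convex functions, and they balance at $\kappa^{2/3}$. If $\eta$ and $L$ stay fixed while $\mu\to0$, the worst case remains linear in $\kappa$. The improved exponent requires $\eta$ to decrease with $\mu$.

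The theorem is asymptotic, and its absolute constants have not been optimized. The tolerance $\delta$ comes from a compactness argument. It is independent of the dimension but is not explicit, so the theorem does not cover the approximate Wolfe search used in the experiments of [12]. We have not determined the largest admissible $\delta$, or the rate when H2 fails.
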